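\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}{Remark}[section]
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\mm}{\mathfrak m}
\newcommand{\nn}{\mathfrak n}
\newcommand{\A}{\mathcal A}
\newcommand{\x}{\mathbf x}

\title{ReLU-Sine Networks on the H\"older Class: Uniform Approximation without the Curse of Dimensionality, and the Impossibility of Bounded Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study approximation on $[0,1]^d$ by networks with ReLU, sine and $2^x$ activations. For every continuous $f$ with modulus of continuity $\omega_f$ and all $N,L\in\mathbb N^+$, we build a ReLU-sine network of depth $2L+4$ and width $4dN+8d^2$ whose uniform error is at most $\omega_f(\sqrt d\,2^{-NL})$. A H\"older function is therefore approximated uniformly within $\epsilon$ at depth $6$ and width $\mathcal O(d^2+d\log\frac1\epsilon)$. The construction of Jiao et al.\ needs depth $2d+6$, width of order $3^dd\log\frac d\epsilon$, and the activation $2^x$. The sine alone also suffices, at width $11d^2$ and depth $\mathcal O(d\log\frac d\epsilon)$. We then prove that the dependence on $\epsilon$ cannot be removed. A continuous limit of univariate ReLU-sine-$2^x$ networks of bounded size, with arbitrary weights, is analytic on a dense open set, and it is entire if only the sine is used. In particular the sine is not superexpressive, as Yarotsky conjectured.
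\end{abstract}

\section{Introduction}

The number of neurons needed to approximate a function depends strongly on the activation. For ReLU networks and H\"older functions on $[0,1]^d$, it grows like a power of $1/\epsilon$ whose exponent is proportional to $d$ \cite{Y17}. A periodic activation changes this. Yarotsky and Zhevnerchuk \cite{YZ} showed that, for fixed $d$, ReLU-sine networks with $\mathcal O(\log^2\frac1\epsilon)$ weights are enough.

Jiao, Lai, Lu, Wang, Yang and Yang \cite{J} added the activation $2^x$ and reached constant depth. For $M,R\in\mathbb N^+$, their network has depth $6$ and width $W=\max\{2d\lceil\log_2R\rceil,2M\}$. Its error is at most
\begin{equation}\label{old}
\omega_f(\sqrt d/R)+2^{-M}\omega_f(\sqrt d)
\end{equation}
outside a set of arbitrarily small measure, which gives an estimate in $L^p$ for $p<\infty$. Their uniform estimate requires depth $2d+6$ and width $3^d(W+4)$.

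Three questions remain. Is the factor $3^d$ needed in the uniform norm? Which of the three activations are needed? Can the size be made independent of $\epsilon$, as it can for some other activations? We answer all three.

\subsection{Main Contributions}

Let $f\in C([0,1]^d)$ and $N,L\in\mathbb N^+$.
\begin{itemize}
\item There is a ReLU-sine network $\Phi$ of depth $2L+4$ and width at most $4dN+8d^2$ with
\[
\|f-\Phi\|_{L^\infty}\le\omega_f\big(\sqrt d\,2^{-NL}\big);
\]
see Theorem \ref{Linf}. The case $L=1$ removes from the uniform estimate of \cite{J} the factor $3^d$, the dependence of the depth on $d$, the second term of \eqref{old}, and the activation $2^x$. In $L^p$ with $p<\infty$, depth $2L+3$ and width $2dN+d+1$ suffice (Theorem \ref{Lp}).

\item With the sine as the only activation, the bound \eqref{old} is attained in the uniform norm at width $11d^2$ and depth $\mathcal O(d\log(2dR)+M)$; see Theorem \ref{sine}.

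\item Networks of bounded size with activations ReLU, sine and $2^x$ cannot approximate the H\"older class to arbitrary accuracy in any $L^p$ norm, whatever their depth, connections and weights. They fail already for $1/(1+x_1)$; see Theorem \ref{limit} and Corollary \ref{nosuper}. This answers a question in \cite[Section 4]{Y21} and proves the conjecture of \cite{Y23} that sine networks of bounded size are not dense in $C([0,1])$.
\end{itemize}
The last result is qualitative. It shows that the size must tend to infinity as $\epsilon\to0$, but it gives no rate.

\subsection{Related Works}

The closest rate for our activations after \cite{J} is due to Zhang, Zhao, Zhong and Zhou \cite{ZZZZ}. Their ReLU-sine networks have width $d(4N-1)$, depth $L+\mathcal O(1)$ and error $2\sqrt d\,\omega_f(N^{-L})$ in $L^p$, $p<\infty$. We replace the scale $N^{-L}$ by $2^{-NL}$ at about twice the depth, and we obtain the uniform norm. They also point out the difficulty of localizing with the sine alone, which Theorem \ref{sine} overcomes. The factor $3^d$ in \cite{J} comes from the shifting method of Lu, Shen, Yang and Zhang \cite{LSYZ}. With the discontinuous floor and step activations and $2^x$, exponential rates in the uniform norm were obtained in \cite{SYZ}.

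A family of activations is \emph{superexpressive} if, for each $d$, one fixed architecture approximates all of $C([0,1]^d)$. The first example is due to Maiorov and Pinkus \cite{MP}. Elementary examples include $\{\sin,\arcsin\}$ \cite{Y21} and an activation built from a triangular wave \cite{ZSY}; related universal formulas go back to Laczkovich and Ruzsa \cite{LR}. Recent papers bound the weights of such networks \cite{FLWW,LiSYZ}. For $d\ge2$ and a specially designed activation, $d+1$ neurons suffice and are necessary \cite{CWW}. The elementary constructions use a floor function or a triangular wave such as $\arcsin(\sin x)$. Our lower bound shows that they have no counterpart for ReLU, sine and $2^x$.

Negative results were known for piecewise Pfaffian activations \cite{Y21}, which exclude the sine. Yarotsky \cite{Y23} treated networks with at most one sine or exponential neuron on each path, and sine networks with two hidden layers and a single neuron in the second. To our knowledge the general case was open.

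Section 2 fixes notation. Section 3 contains the constructions and Section 4 the lower bound. Section 5 lists what remains open.

\section{Notations}

For $f\in C([0,1]^d)$ let $\omega_f(r)=\sup\{|f(\x)-f(\x')|:\|\x-\x'\|_2\le r\}$. For $\mu>0$ and $\alpha\in(0,1]$, the H\"older class $\mathcal H^\alpha_\mu([0,1]^d)$ consists of the functions with $\omega_f(r)\le\mu r^\alpha$ for all $r$.

A network is a composition
\[
\Phi=A_\ell\circ\varrho_{\ell-1}\circ A_{\ell-1}\circ\cdots\circ\varrho_1\circ A_1,
\]
where the $A_i$ are affine and each $\varrho_i$ applies one activation to all coordinates. As in \cite{J}, the depth is $\mathcal L(\Phi)=\ell$, and the width $\mathcal W(\Phi)$ is the largest dimension of a layer.

The lower bound holds for \emph{general networks}. In these the hidden neurons are ordered, and each applies its own activation to an affine function of the input and of all earlier neurons. The output is an affine function of the input and of all neurons. The \emph{size} is the number of hidden neurons. Weights are arbitrary real numbers throughout.

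We write $|S|$ for Lebesgue measure. We often use $|\sin\pi u|\ge2\dist(u,\mathbb Z)$.

\section{Construction of networks}

Constant functions are trivial, and all our estimates are invariant under affine changes of $f$. In the proofs of the three theorems below we therefore assume $\min f=-1$ and $\max f=1$. Then $\omega_f(\sqrt d)=2$, and $\omega_f(r)>0$ for $r>0$.

We begin with two tools that are not new. The first stores a table in one weight. Part (1) is a form of the device used in \cite{Y21,ZZZZ}, and part (2) is the classical argument for lacunary sequences.

\begin{Lemma}\label{table}
Let $y_1,\dots,y_K\in[-1,1]$ and $0<\eta<1$.
\begin{enumerate}
\item[(1)] There is $v\in\mathbb R$ with $|\cos(v\sin n)-y_n|\le\eta$ for $n=1,\dots,K$.
\item[(2)] If $r\ge K\log_2(4\pi/\eta)$, there is $v\in[0,4\pi]$ with $|\cos(vn^r)-y_n|\le\eta$ for $n=1,\dots,K$.
\end{enumerate}
\end{Lemma}

\begin{proof}
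(1) Since $e^{\mathrm i}$ is transcendental, $\sin1,\dots,\sin K$ are linearly independent over $\mathbb Q$. By Kronecker's theorem, the line $v\mapsto(v\sin n)_{n\le K}$ is dense in $(\mathbb R/2\pi\mathbb Z)^K$.

(2) Consecutive terms of $1^r,\dots,K^r$ have ratio at least $(1+1/K)^r\ge2^{r/K}\ge4\pi/\eta$. Choose $v_n\in[0,2\pi n^{-r})$ successively so that $(v_1+\dots+v_n)n^r\equiv\arccos y_n\pmod{2\pi}$. Put $v=\sum_nv_n$. Summing geometric series gives $v\le4\pi$ and $n^r\sum_{l>n}v_l\le\eta$.
\end{proof}

\begin{Lemma}\label{simulate}
Suppose that some neurons in the sine layers of a network use the activation $u$ or $u^2$ instead, and some neurons in its ReLU layers use $u$. Each of them can be replaced by one neuron with the activation of its layer, with an arbitrarily small uniform change of the output on $[0,1]^d$.
\end{Lemma}

\begin{proof}
On a bounded set, $u=\relu(u+C)-C$ for large $C$. Also $h^{-1}\sin(hu)\to u$ and $2h^{-2}(1-\sin(hu+\frac\pi2))\to u^2$ uniformly there as $h\to0$. The affine operations are absorbed into the adjacent layers, and all layers are uniformly continuous on bounded sets.
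\end{proof}

Like \cite{J}, we read binary digits from the signs of sine waves. For $R=2^{NL}$ and $\delta>0$ define
\begin{equation}\label{Qdef}
Q(t)=\sum_{l=0}^{NL-1}2^l\Big[\relu\Big(-\frac R\delta\sin\frac{\pi t}{2^l}\Big)-\relu\Big(-\frac R\delta\sin\frac{\pi t}{2^l}-1\Big)\Big].
\end{equation}
Each bracket lies in $[0,1]$. If $\dist(t,\mathbb Z)\ge\delta$, then $|\sin(\pi t/2^l)|\ge\delta/R$, and this sine is negative exactly when $\lfloor t/2^l\rfloor$ is odd. Hence
\begin{equation}\label{Q}
0\le Q\le R-1,\qquad Q(t)=\lfloor t\rfloor\quad\text{if }t\in[0,R]\text{ and }\dist(t,\mathbb Z)\ge\delta.
\end{equation}
We compute $Q$ in $L$ pairs of layers. Each pair produces $N$ terms of \eqref{Qdef} with $N$ sine neurons followed by $2N$ ReLU neurons. Identity neurons carry $t$ and the partial sum when $L>1$.

\begin{Theorem}\label{Lp}
Let $N,L\in\mathbb N^+$ and $p\in[1,\infty)$. For every $f\in C([0,1]^d)$ there is a ReLU-sine network $\Phi$ with $\mathcal L(\Phi)=2L+3$ and $\mathcal W(\Phi)\le2dN+d+1$ such that
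\[
\|f-\Phi\|_{L^p}\le\omega_f\big(\sqrt d\,2^{-NL}\big).
\]
If $L=1$, width $2dN$ suffices.
\end{Theorem}

\begin{proof}
Put $z(\x)=1+\sum_{i=1}^dR^{i-1}Q(Rx_i)$. Outside a set of measure at most $2d\delta$, the function $z$ numbers the $R^d$ grid cubes of side $1/R$. Let $y_n$ be the midpoint of the range of $f$ on the $n$th cube. Take $v$ from Lemma \ref{table}(1) and set $\Phi=\cos(v\sin z)$. Then
\[
\|f-\Phi\|_{L^p}\le\tfrac12\omega_f(\sqrt d/R)+\eta+2(2d\delta)^{1/p},
\]
which is strictly less than $\omega_f(\sqrt d/R)$ for small $\eta$ and $\delta$. The function $z$ takes $2L$ hidden layers, with at most $d+1$ identity neurons per layer for $\x$ and the partial sum of $z$. Two sine layers of width one follow. Lemma \ref{simulate} removes the identity neurons.
\end{proof}

\begin{Theorem}\label{Linf}
Let $N,L\in\mathbb N^+$. For every $f\in C([0,1]^d)$ there is a ReLU-sine network $\Phi$ with $\mathcal L(\Phi)=2L+4$ and $\mathcal W(\Phi)\le4dN+8d^2$ such that
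\[
|f(\x)-\Phi(\x)|\le\omega_f\big(\sqrt d\,2^{-NL}\big)\qquad\text{for all }\x\in[0,1]^d.
\]
\end{Theorem}

Here is the plan. We use $d+1$ shifted grids, so that every point is well inside a cell of at least one of them. Such coverings are familiar from Kolmogorov's superposition theorem \cite{K}, and \cite{Y21} combines univariate table lookups by a partition of unity. Two further observations keep the network small. Two copies of $Q$ per coordinate serve all the grids. And the Fej\'er kernel gives a partition of unity early enough for the multiplication to be merged into the lookup layer.

\begin{proof}
Let $R=2^{NL}$, $J=d+1$, $\delta=1/(4J)$ and $t_i=(R-1)x_i$. For $j=1,\dots,J$ put
\[
\tau_j=\frac{2j-1}{4J},\qquad s_j(t)=\sin2\pi(t-\tau_j).
\]

\emph{Step 1: a partition of unity.} The Fej\'er kernels
\[
b_j(t)=\frac1J\sum_{|k|<J}\Big(1-\frac{|k|}J\Big)\cos4\pi k(t-\tau_j)
\]
are nonnegative and satisfy $\sum_jb_j=1$. Moreover $b_j=1$ at the zeros of $s_j$. By continuity and periodicity there is $\gamma>0$ such that $|s_j(t)|<\gamma$ implies $b_j(t)\ge1-\frac1{2J}$. Define
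\[
\rho_j(\x)=\relu\Big(2-\frac1J-2\sum_{i=1}^db_j(t_i)\Big),\qquad
\psi_j=\relu\Big(1-\sum_{l<j}\rho_l\Big)-\relu\Big(1-\sum_{l\le j}\rho_l\Big).
\]
We have $\sum_j\rho_j\ge2J-1-2d=1$, so $\psi_j\ge0$ and $\sum_j\psi_j=1$. Since $\psi_j$ vanishes wherever $\rho_j$ does,
\begin{equation}\label{good}
\psi_j(\x)>0\quad\Longrightarrow\quad|s_j(t_i)|\ge\gamma\ \text{ for all }i.
\end{equation}

\emph{Step 2: numbering the cells.} With $C=2R/\gamma$, let
\[
\ell_j(t)=\relu\big(2Q(t)+2-C\,\relu(-s_j(t))\big)+\relu\big(2Q(t+\tfrac12)+1-C\,\relu(s_j(t))\big).
\]
Let $t\in[0,R-1]$. If $s_j(t)\ge\gamma$, then $t\in a+(\tau_j,\tau_j+\frac12)$ for an integer $a$, so $\dist(t,\mathbb Z)\ge\delta$. By \eqref{Q} the first term is $2a+2$ and the second is zero. If $s_j(t)\le-\gamma$, then $t+\frac12\in a+(\tau_j,\tau_j+\frac12)$ for an integer $a$. Now the first term is zero and the second is $2a+1$. In both cases
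\[
\ell_j(t)=\lfloor2(t-\tau_j)\rfloor+2\in\{1,\dots,2R\}.
\]
The cells of the $j$th grid are the subsets of $[0,1]^d$ on which all the integers $\lfloor2(t_i-\tau_j)\rfloor$ are fixed. Their sides are at most $1/(2R-2)\le1/R$. By \eqref{good}, wherever $\psi_j>0$ the value
\[
z_j(\x)=1+\sum_{i=1}^d(2R)^{i-1}\big(\ell_j(t_i)-1\big)\in\{1,\dots,(2R)^d\}
\]
determines the cell containing $\x$.

\emph{Step 3: the lookup.} Write $\omega=\omega_f(\sqrt d/R)$. Apply Lemma \ref{table}(1) to the midpoints of the ranges of $f$ on the cells of the $j$th grid. This gives $v_j$ with $|\cos(v_j\sin z_j)-f|\le\frac34\omega$ wherever $\psi_j>0$. Set
\[
\Phi=\frac1h\sum_{j=1}^J\big[\sin(v_j\sin z_j+h\psi_j)-\sin(v_j\sin z_j)\big],\qquad h=\frac\omega4.
\]
By Taylor's formula, $\Phi$ differs from $\sum_j\psi_j\cos(v_j\sin z_j)$ by at most $\frac h2\sum_j\psi_j^2\le\frac\omega8$. Hence $|\Phi-f|\le\frac78\omega$ on $[0,1]^d$.

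\emph{Step 4: the size.} The first $2L-2$ layers work on $Q(t_i)$ and $Q(t_i+\frac12)$ and have width at most $4dN+3d$. The remaining layers are as follows.
\begin{itemize}
\item Layer $2L-1$ (sine) has $2dN$ neurons for $Q$ and $2d$ for the partial sums. It also has $2d+2d^2$ neurons for the sines and cosines of $2\pi t_i$ and $4\pi kt_i$, $1\le k\le d$. All $s_j(t_i)$ and $b_j(t_i)$ are affine functions of these.
\item Layer $2L$ (ReLU) has $4dN+2d$ neurons for $Q$, then $2dJ$ for $\relu(\pm s_j(t_i))$, and $J$ for the $\rho_j$.
\item Layer $2L+1$ (ReLU) has $2dJ$ neurons for the $\ell_j(t_i)$ and $J$ for the $\psi_j$.
\item Layer $2L+2$ (sine) computes the $\sin z_j$ and carries the $\psi_j$. Layer $2L+3$ (sine) computes the $2J$ terms of $\Phi$.
\end{itemize}
The width is at most $4dN+2d^2+5d+1\le4dN+8d^2$. Lemma \ref{simulate} removes the identity neurons at a cost below $\omega/8$.
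\end{proof}

The next theorem dispenses with ReLU as well.

\begin{Theorem}\label{sine}
There is an absolute constant $C$ with the following property. For $M,R\in\mathbb N^+$ and $f\in C([0,1]^d)$ there is a network $\Phi$ with only sine activations, $\mathcal W(\Phi)\le11d^2$ and $\mathcal L(\Phi)\le C(d\log_2(2dR)+M)$, such that
\[
\|f-\Phi\|_{L^\infty}\le\omega_f(\sqrt d/R)+2^{-M}\omega_f(\sqrt d).
\]
\end{Theorem}

A nonconstant sine network is constant on no open set, so it cannot number cells exactly. We number them approximately, by an iteration that converges fast enough to offset the sensitivity of Lemma \ref{table}(2).

\begin{proof}
Put $\eta=2^{-M}/3$, $J=d+1$, $K=(R+1)^d$ and $\delta=\eta J^{-d-1}/\pi$. Let $t_{ij}=Rx_i+j/J$ for $j=0,\dots,d$. The integer
\[
n_j=1+\sum_i(R+1)^{i-1}\lfloor t_{ij}\rfloor\in\{1,\dots,K\}
\]
determines $\x$ up to distance $\sqrt d/R$. Let $r$ be the least power of two with $r\ge K\log_2(4\pi/\eta)$. By Lemma \ref{table}(2) there are $v_j\in[0,4\pi]$ with $|\cos(v_jn_j^r)-f|\le\omega_f(\sqrt d/R)+\eta$ on $[0,1]^d$. Call $j$ \emph{regular} at $\x$ if $\dist(t_{ij},\mathbb Z)\ge\delta$ for all $i$.

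\emph{Step 1: rounding.} The increasing map $T(t)=t+\frac1{2\pi}\sin2\pi t$ fixes $\frac12\mathbb Z$ and moves each $t\notin\mathbb Z$ towards $\lfloor t\rfloor+\frac12$. While $\dist(t,\mathbb Z)\le\frac14$, one step multiplies this distance by at least $1+2/\pi>\sqrt2$. Once $e=t-\lfloor t\rfloor-\frac12$ satisfies $|e|\le\frac14$, one step replaces $e$ by a number of modulus at most $(2\pi)^2|e|^3/6\le2e^2$. Set
\[
\zeta=\frac{\eta}{4\pi r(K+1)^r},\qquad a=2\lceil\log_2(1/\delta)\rceil+\lceil\log_2\log_2(K/\zeta)\rceil .
\]
Then the $a$th iterate satisfies $|T^a(t)-\frac12-\lfloor t\rfloor|\le\zeta/K$ whenever $\dist(t,\mathbb Z)\ge\delta$. So for regular $j$, the number $z_j=1+\sum_i(R+1)^{i-1}(T^a(t_{ij})-\frac12)$ is within $\zeta$ of $n_j$. The mean value theorem gives
\[
|\cos(v_jz_j^r)-f|\le\omega_f(\sqrt d/R)+2\eta\qquad\text{for regular }j.
\]

\emph{Step 2: weights.} Let $\rho_j=J^{-1}\prod_i\sin^2\pi t_{ij}$ and $\sigma=\sum_j\rho_j$. For each $i$, at most one $j$ has $\dist(t_{ij},\mathbb Z)<\frac1{2J}$. Some $j$ therefore avoids this for every $i$, and so $J^{-2d-1}\le\sigma\le1$.

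Starting from $\psi_j=\rho_j$, apply the simultaneous update $\psi_j\leftarrow\psi_j(2-\sum_l\psi_l)$ exactly $b=\lceil\log_2(J^{2d+1}\ln\frac1\eta)\rceil$ times. This is Newton's iteration for division. It squares $1-\sum_l\psi_l$ and keeps the proportions of the $\psi_j$. At the end,
\[
1-\eta\le\sum_j\psi_j\le1,\qquad0\le\psi_j\le\rho_j/\sigma.
\]
If $j$ is not regular, then $\psi_j\le J^{2d}\pi^2\delta^2\le\eta/J$. Thus $\Phi=\sum_j\psi_j\cos(v_jz_j^r)$ satisfies $|\Phi-f|\le\omega_f(\sqrt d/R)+5\eta$ everywhere.

\emph{Step 3: the size.} Allow identity and square neurons for the moment, so that a product costs two neurons. The iterations of $T$ take $a$ layers of width $2dJ$. In parallel, the $\psi_j$ take $d+b+\mathcal O(1)$ layers of width $d+3J$, if we carry $\x$ and multiply in one factor $\frac12(1-\cos2\pi t_{ij})$ per layer. Then come $\log_2r$ squarings, one sine layer and one layer of products. The width is at most $2dJ+d+3J\le11d^2$. Each of $a$, $b$ and $\log_2r$ is $\mathcal O(d\log_2(2dR)+M)$. Lemma \ref{simulate} yields a sine network at the cost of one more $\eta$, and $6\eta=2^{-M}\omega_f(\sqrt d)$.
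\end{proof}

\begin{Corollary}\label{holder}
Let $f\in\mathcal H^\alpha_\mu([0,1]^d)$, $0<\epsilon<\mu$ and $\Lambda=\lceil\log_2(\sqrt d\,(\mu/\epsilon)^{1/\alpha})\rceil$. Then $f$ is approximated within $\epsilon$
\begin{enumerate}
\item[(1)] in $L^p$, $1\le p<\infty$, by a ReLU-sine network of depth $5$ and width at most $2d\Lambda$;
\item[(2)] in $L^\infty$ by a ReLU-sine network of depth $6$ and width at most $4d\Lambda+8d^2$;
\item[(3)] in $L^\infty$ by a sine network of depth $\mathcal O(d(\Lambda+1/\alpha))$ and width at most $11d^2$.
\end{enumerate}
\end{Corollary}

\begin{proof}
For (1) and (2), take $L=1$ and $N=\Lambda$ in Theorems \ref{Lp} and \ref{Linf}. For (3), take $R=2^{\Lambda+\lceil1/\alpha\rceil}$ and $M=\Lambda+1$ in Theorem \ref{sine}.
\end{proof}

Table \ref{compare} compares these bounds with the earlier ones.

\begin{table}[ht]
\centering
\caption{Accuracy $\epsilon$ on $\mathcal H^\alpha_\mu([0,1]^d)$, for fixed $\alpha$, any $N\ge2$, and $\Lambda$ as in Corollary \ref{holder}.}\label{compare}
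\medskip
\begin{tabular}{lllll}
\toprule
Result&Activations&Norm&Depth&Width\\
\midrule
\cite{J}&ReLU, sine, $2^x$&$L^p$&$6$&$\mathcal O(d\Lambda)$\\
\cite{J}&ReLU, sine, $2^x$&$L^\infty$&$2d+6$&$\mathcal O(3^dd\Lambda)$\\
\cite{ZZZZ}&ReLU, sine&$L^p$&$\mathcal O(1+\Lambda/\log N)$&$d(4N-1)$\\
Theorem \ref{Lp}&ReLU, sine&$L^p$&$2\lceil\Lambda/N\rceil+3$&$2dN+d+1$\\
Theorem \ref{Linf}&ReLU, sine&$L^\infty$&$2\lceil\Lambda/N\rceil+4$&$4dN+8d^2$\\
Theorem \ref{sine}&sine&$L^\infty$&$\mathcal O(d\Lambda)$&$11d^2$\\
\bottomrule
\end{tabular}
\end{table}

\begin{Remark}
These results count neurons. As in \cite{J}, the values of $f$ are stored in a few weights of very high precision. We give no bound on the weight supplied by Lemma \ref{table}(1).
\end{Remark}

\section{Limits of networks of bounded size}

We now show that the size in Corollary \ref{holder} must grow as $\epsilon\to0$, even if $2^x$ is allowed.

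\begin{Theorem}\label{limit}
Let $\Phi_n$ be general networks of bounded size with one input and with activations among ReLU, sine and $2^x$. Suppose that $\Phi_n\to f$ in measure on $[0,1]$, where $f$ is continuous. Then every nonempty open interval in $[0,1]$ contains a nonempty open interval on which $f$ agrees with an entire function. If only the sine is used, $f$ agrees with an entire function on all of $[0,1]$.
\end{Theorem}

We first describe the idea. The weights are unbounded, so neurons may oscillate at many different speeds and large terms may cancel. Going through the neurons in order, we turn each new fast argument of a sine or an exponential into an independent variable, and we sort these variables by speed. For example, $\sin(n^3\sin nx)$ leads to $\theta_1=nx$, of speed $n$, and $\theta_2=n^3\sin\theta_1$, of speed $n^4$. The argument $\theta_1+\sin\theta_2$ would need no new variable. In the end the network is close to an entire function $G(x,\theta)$ on a set of positive measure. The angles $\theta$ are equidistributed independently of $x$, and this forces $f(x)=G(x,\theta)$.

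Sorting by growth rates is modelled on asymptotic expansions of exp-log functions and on transseries \cite{vdH}. Controlling cancellation through an ideal of coefficients is the Bautin ideal method; see \cite{FY}. We use the following classical facts. The last one is Cartan's division theorem with bounds \cite[Chapter II, Section D]{GR}.

\begin{Proposition}\label{cartan}
Let $I$ be an ideal of the ring of convergent power series in $z\in\mathbb C^\ell$. Then $I$ is finitely generated, and $I=\bigcap_j\big(I+(z_1,\dots,z_\ell)^j\big)$. Given generators $u_1,\dots,u_b$ and a polydisc $\Delta$ about $0$, there are a polydisc $\Delta'\subset\Delta$ about $0$ and a constant $C$ with the following property. Every bounded holomorphic function $a$ on $\Delta$ with germ in $I$ equals $\sum_ih_iu_i$ on $\Delta'$, where the $h_i$ are holomorphic and $\sup_{\Delta'}|h_i|\le C\sup_\Delta|a|$.
\end{Proposition}

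If $a$ and the $u_i$ have real coefficients, the $h_i$ can be chosen so too, by taking real parts of their coefficients.

\subsection{Towers of fast variables}

Most objects below are sequences indexed by $n$. We usually omit the index, and all statements are meant for large $n$.

Besides $x$, which has level $0$, we use finitely many real variables. Each has a \emph{level} in $\{1,\dots,s\}$ and one of two \emph{types}, angle or exponent. We write $\theta$ for the angles, $w$ for the exponents, and $y=(x,\theta)$. A \emph{monomial} is a sequence
\[
\mm=c_ne^{k\cdot w},\qquad c_n>0,
\]
where the rational vector $k$, its \emph{degree}, does not depend on $n$. Its level is the highest level of a variable $v$ with $k_v\ne0$, or $0$ if $k=0$.

We also use \emph{windows}. The window $U_0\subset(0,1)$ is a nonempty open interval. For $t\ge1$, the window $U_t$ is a nonempty open subset of the torus of the level-$t$ angles modulo $2\pi$. This torus is a point if there are no such angles.

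\begin{Definition}
A \emph{tower} consists of variables and windows, together with open sets $S_{n,t}\subset U_0$, curves $\Gamma_n$, classes $\A_t$ and monomials $\lambda_t$ obtained by the following recursion. Put $S_{n,0}=U_0$ and $\lambda_0=1$. The level-$0$ coordinate of $\Gamma_n(x)$ is $x$.

Suppose that $S_{n,t}$ and the coordinates of $\Gamma_n$ of level at most $t$ have been defined. A monomial of level $t$ is \emph{small} if $\sup_{S_{n,t}}\mm\circ\Gamma_n\to0$. The class $\A_t$ consists of the sequences
\begin{equation}\label{expr}
g=\mm\,P(y,p_1,\dots,p_\ell)
\end{equation}
in which only variables of level at most $t$ occur, $\mm$ is a monomial, and the $p_i$ are small monomials. Here $P(y,z)$ is independent of $n$, holomorphic for all complex $y$ and for $z$ in a polydisc about $0$, real for real arguments, and $2\pi$-periodic in each angle. We write
\[
g=\mm[G]
\]
if $g$ has an expression \eqref{expr} with $P(\cdot,0)=G$. The case $G=0$ is allowed, and $\mm[\,\cdot\,]$ leaves $G$ unspecified. We regard $g$ as a function of the independent variables $(y,w)$. Equalities in $\A_t$ are understood on a neighbourhood of the set where $y$ is an arbitrary real point and $w$ is the exponent part of $\Gamma_n(x')$ for some $x'\in S_{n,t}$.

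For $t\ge1$, level $t$ is specified by a monomial $\lambda_t$ of level less than $t$, and by an element $V_v\in\A_{t-1}$ for each variable $v$ of level $t$. Let
\[
D=\partial_x+\sum_v(DV_v)\,\partial_v .
\]
This is a recursive definition, since $V_v$ involves only lower levels. We require:
\begin{enumerate}
\item[(T1)] $\lambda_{t-1}/\lambda_t$ is small;
\item[(T2)] $DV_v=\lambda_t[\kappa_v]$ in $\A_{t-1}$ for each $v$ of level $t$;
\item[(T3)] for each type, the functions $\kappa_v$ belonging to the level-$t$ variables of that type are linearly independent over $\mathbb Q$.
\end{enumerate}
The $v$-coordinate of $\Gamma_n$ is defined on $S_{n,t-1}$ to be $V_v\circ\Gamma_n$. Finally, $S_{n,t}$ is the set of $x\in S_{n,t-1}$ at which the level-$t$ angles of $\Gamma_n(x)$ lie in $U_t$.
\end{Definition}

By the chain rule, $(g\circ\Gamma_n)'=(Dg)\circ\Gamma_n$. To \emph{refine} a tower means to pass to a subsequence and to replace the windows by smaller ones. This preserves the axioms, smallness, and all equalities. We shall refine only finitely many times.

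We write $\mm\prec\nn$ if $\mm/\nn$ is small. We write $\mm\asymp\nn$ if $\mm/\nn$ has degree $0$ and converges to a positive number, and $\mm\preceq\nn$ if either relation holds. Clearly $\mm[G]+\mm[H]=\mm[G+H]$ and $\mm[G]\,\nn[H]=\mm\nn[GH]$. If $\mm\preceq\nn$ and $a=\lim\mm/\nn$, then along a subsequence $\mm/\nn-a$ is zero or is, up to sign, a small monomial. Hence
\begin{equation}\label{rescale}
\mm[G]=\nn[aG].
\end{equation}

Let $g=\mm[G]\in\A_t$, with $\mm$ of degree $k$. Then $\partial_vg=\mm[k_vG]$ for an exponent $v$, and $\partial_vg=\mm[\partial_vG]$ for the other variables. By (T1) and (T2), for $t\ge1$,
\begin{equation}\label{deriv}
Dg=\lambda_t\mm\Big[\sum_{\substack{v\text{ exponent}\\ \text{of level }t}}k_v\kappa_vG+\sum_{\substack{v\text{ angle}\\ \text{of level }t}}\kappa_v\,\partial_vG\Big].
\end{equation}
For $t=0$ we have $Dg=\lambda_0\mm[G']$.

\begin{Lemma}\label{equi}
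For every continuous $\chi$ with compact support in $U_0\times\dots\times U_t$,
\[
\int_{S_{n,t}}\chi\circ\Gamma_n\,dx\longrightarrow\int\chi\,dx\,d\theta,
\]
where $d\theta$ is normalized Haar measure. In particular $\liminf_n|S_{n,t}|>0$.
\end{Lemma}

\begin{proof}
We use induction on $t$, the case $t=0$ being trivial. Approximate $\chi$ uniformly by its Fej\'er means in the level-$t$ angles. The constant term is covered by the induction hypothesis. It remains to prove
\[
\int_{S_{n,t-1}}(\chi\circ\Gamma_n)\,e^{\mathrm i\varphi_n}\,dx\to0,\qquad\varphi_n=\sum_vm_v\,V_v\circ\Gamma_n,
\]
where now $\chi$ has compact support in $U_0\times\dots\times U_{t-1}$, and $m\ne0$ is an integer vector indexed by the level-$t$ angles.

By (T3), the analytic function $\kappa=\sum_vm_v\kappa_v$ is not identically zero. Its zero set is therefore closed and null. So $\chi$ is close in $L^1$ to a smooth function $\tilde\chi$ with compact support in the product of the windows and disjoint from this zero set. By the induction hypothesis applied to $|\chi-\tilde\chi|$, we may assume $\chi=\tilde\chi$. The function $\chi\circ\Gamma_n$ has compact support in $S_{n,t-1}$, as one sees by imposing the conditions on the levels one after another.

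By (T2), $|\varphi_n'|\ge c\lambda_t$ on this support for some $c>0$, where monomials are evaluated along $\Gamma_n$. The coordinates of $\Gamma_n$ of level less than $t$ have derivatives $\mathcal O(\lambda_{t-1})$. The partial derivatives of $\sum_v m_vDV_v$ are $\mathcal O(\lambda_t)$. Thus $(\chi\circ\Gamma_n)'=\mathcal O(\lambda_{t-1})$ and $\varphi_n''=\mathcal O(\lambda_t\lambda_{t-1})$. Integration by parts bounds the integral by
\[
\int\Big|\Big(\frac{\chi\circ\Gamma_n}{\varphi_n'}\Big)'\Big|\,dx=\mathcal O\Big(\sup_{S_{n,t-1}}\frac{\lambda_{t-1}}{\lambda_t}\Big),
\]
which tends to zero by (T1).
\end{proof}

\subsection{Leading terms}

Let $e_\beta$ run through the standard real basis of functions $x^j\cos(m\cdot\theta)$ and $x^j\sin(m\cdot\theta)$. Expand the function $P$ of \eqref{expr} as
\begin{equation}\label{series}
P(y,z)=\sum_\beta a_\beta(z)e_\beta(y)=\sum_{\beta,\nu}a_{\beta\nu}\,e_\beta(y)z^\nu .
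\end{equation}
On a slightly smaller polydisc $\Delta$, Cauchy's estimates give
\begin{equation}\label{cauchy}
\sup_\Delta|a_\beta|\le C_X\,X^{-j-|m|}\qquad\text{for every }X>1.
\end{equation}
Conversely, such estimates make a series converge for all complex $y$. In particular, every subseries of \eqref{series} is again admissible in \eqref{expr}.

\begin{Lemma}\label{lead}
For every $t$, the following statements hold after refinement.
\begin{enumerate}
\item[(1)] Two given monomials $\mm,\nn$ of level at most $t$ satisfy $\mm\prec\nn$, $\mm\asymp\nn$ or $\nn\prec\mm$.
\item[(2)] If $g=\mm[G]=\nn[H]$ in $\A_t$ and $G\ne0$, then $g\ne0$, $\mm\preceq\nn$, and $H=aG$ with $a=\lim\mm/\nn$.
\item[(3)] A given $g=\mm P(y,p)\in\A_t$ is zero or has a \emph{normal form} $g=\nn[G]$ in $\A_t$ with $G\ne0$. In the second case there is a coefficient $a_{\beta\nu}\ne0$ in \eqref{series} such that $e_\beta$ occurs in $G$, and $\nn$ has the same degree as $\mm p^\nu$.
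\end{enumerate}
\end{Lemma}

Since $S_{n,s}$ is nonempty, the alternative that holds in (1) can be read from the limit of $\mm/\nn$ along $\Gamma_n$ on $S_{n,s}$. So, after refinement, any finite set of monomials has a largest element. By \eqref{rescale}, statement (1) at level $t$ then shows that a finite sum of elements of $\A_t$ lies in $\A_t$ after refinement. The coefficients of the sum may be arbitrary real sequences, since along a subsequence these are zero or, up to sign, monomials.

\begin{proof}
We use induction on $t$ and prove the statements in order.

(1) It suffices to compare one monomial $\mm=c_ne^{k\cdot w}$ of level exactly $t$ with $1$. For $t=0$, pass to a subsequence. For $t\ge1$, put $h=\log c_n+\sum_vk_vV_v$. After refinement $h\in\A_{t-1}$, and $h=\log\mm$ along $\Gamma_n$. By (T1)--(T3),
\[
Dh=\lambda_t[\kappa],\qquad\kappa=\sum_{v\text{ of level }t}k_v\kappa_v\ne0.
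\]
So $h$ is nonzero and has a normal form $\nn[G]$ in $\A_{t-1}$. Differentiating this form gives $Dh=\lambda_{t-1}\nn[\,\cdot\,]$. Statement (2) at level $t-1$ now gives $\lambda_t\preceq\lambda_{t-1}\nn$. Hence $\nn\to\infty$ uniformly on $S_{n,t-1}$.

Shrink the windows so that $G$ has constant sign and is bounded away from zero on their product. This is possible because $G$ is analytic and nonzero. Then $\log\mm$ tends uniformly to $+\infty$ or to $-\infty$ along the curve.

(2) Choose $x_n\in S_{n,t}$, and let $w_n$ be the exponent part of $\Gamma_n(x_n)$. For every real $y$,
\[
g(y,w_n)/\mm(w_n)\to G(y),\qquad g(y,w_n)/\nn(w_n)\to H(y).
\]
Taking $y$ with $G(y)\ne0$ shows that $g\ne0$ and that $\mm(w_n)/\nn(w_n)$ has a finite limit $a$. Then $H=aG$, and (1) gives $\mm\preceq\nn$.

(3) Give $z^\nu$ the degree of the monomial $p^\nu$. The \emph{component of degree $k$} of a power series is the sum of its terms of that degree. Let $I$ be the ideal generated by all components of all the $a_\beta$. Finitely many nonzero components $u_1,\dots,u_b$ generate it. Let their degrees be $k^1,\dots,k^b$.

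Modulo any power of $(z_1,\dots,z_\ell)$, each $a_\beta$ is a finite sum of its components. So $a_\beta\in I$, and Proposition \ref{cartan} gives
\begin{equation}\label{divide}
a_\beta=\sum_ih_{\beta i}u_i,
\end{equation}
where the $h_{\beta i}$ satisfy estimates of the form \eqref{cauchy} on $\Delta'$. The functions $P_i=\sum_\beta h_{\beta i}e_\beta$ are therefore admissible, and
\[
g=\mm\sum_iu_i(p)P_i(y,p).
\]

All terms of $u_i$ have the same degree, so $u_i(p)=\gamma_{i,n}e^{k^i\cdot w}$ for some real numbers $\gamma_{i,n}$. Along a subsequence, each $u_i(p)$ is zero or is a monomial up to a fixed sign. If all are zero, then $g=0$. Otherwise, by (1), we may assume that $|u_1(p)|$ is the largest. Then $u_i(p)/u_1(p)=1[\xi_i]$ for real numbers $\xi_i$, and $\xi_i=0$ unless $k^i=k^1$. Consequently
\[
g=\mm|u_1(p)|\,[\pm G],\qquad G=\sum_i\xi_iP_i(\cdot,0).
\]

It remains to exclude $G=0$. Choose $\beta$ such that $u_1$ is a component of $a_\beta$. Taking components of degree $k^1$ in \eqref{divide} gives $u_1=\sum_i\hat h_iu_i$, where $\hat h_i$ is the component of $h_{\beta i}$ of degree $k^1-k^i$. Substitute $z=p$, divide by $u_1(p)$, and let $n\to\infty$ along the curve. We obtain
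\[
1=\sum_i\xi_i\hat h_i(0)=\sum_i\xi_ih_{\beta i}(0),
\]
where the second equality holds because $\xi_i\ne0$ forces $k^i=k^1$. The last sum is the coefficient of $e_\beta$ in $G$. Any $\nu$ for which $z^\nu$ occurs in $u_1$ completes the statement.
\end{proof}

The next lemma says that an element which moves no faster than level $t$ depends on that level only through a bounded term.

\begin{Lemma}\label{split}
Let $g\in\A_t$ and $Dg=\lambda_t[\,\cdot\,]$. After refinement, $g=\bar g+B$ with $B=1[\,\cdot\,]$ in $\A_t$, where $\bar g$ is as follows. If $t=0$, it is a sequence of constants. If $t\ge1$, then $\bar g\in\A_{t-1}$ and $D\bar g=\lambda_t[\,\cdot\,]$ in $\A_{t-1}$.
\end{Lemma}

\begin{proof}
Write $g=\mm P(y,p)$. For $t=0$, take $\bar g=g|_{x=0}$ and $B=g-\bar g$. By Lemma \ref{lead}(3), either $B=0$ or $B=\nn[G]$ with $G$ nonconstant. In the second case $Dg=\nn[G']$, so $\nn\preceq1$ by Lemma \ref{lead}(2).

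Let $t\ge1$. Let $\bar g$ be the sum of those terms $a_{\beta\nu}e_\beta\,\mm p^\nu$ in which neither $e_\beta$ nor the monomial $\mm p^\nu$ involves a variable of level $t$. Let $B\in\A_t$ be the sum of the other terms.

We first check that $\bar g\in\A_{t-1}$. Let $E$ be the set of multi-indices $\nu$ for which $\mm p^\nu$ has level less than $t$. Let $E_0$ be the corresponding set for $p^\nu$. By Dickson's lemma, $E$ has finitely many minimal elements $\nu^i$ in the componentwise order, and $E_0\setminus\{0\}$ has finitely many minimal elements $\gamma^j$. If $\nu\ge\nu'$ both lie in $E$, or both lie in $E_0$, then $\nu-\nu'\in E_0$. Hence each $\nu\in E$ is some $\nu^i$ plus a nonnegative integer combination of the $\gamma^j$. Fix one such representation for each $\nu$ and regroup:
\[
\bar g=\sum_i\mm p^{\nu^i}P_i\big(y,(p^{\gamma^j})_j\big).
\]
If \eqref{series} converges absolutely when all $|z_l|\le\rho$, then $P_i$ converges when its $j$th new argument has modulus less than $\rho^{|\gamma^j|}$. The monomials $p^{\gamma^j}$ have level less than $t$ and tend to zero on $S_{n,t}$. By Lemma \ref{lead}(1) they are small after refinement. Thus $\bar g\in\A_{t-1}$.

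Next we bound $B$. If $B\ne0$, Lemma \ref{lead}(3) gives a normal form $B=\nn[G]$ in which $\nn$ or $G$ involves level $t$. Let $k$ be the degree of $\nn$, and let $G_m$ be the Fourier coefficients of $G$ in the level-$t$ angles. The functions $\kappa_v$ of level $t$ do not involve these angles. So \eqref{deriv} gives $DB=\lambda_t\nn[G^*]$ with
\[
G_m^*=\Big(\sum_{\substack{v\text{ exponent}\\ \text{of level }t}}k_v\kappa_v+\mathrm i\sum_{\substack{v\text{ angle}\\ \text{of level }t}}m_v\kappa_v\Big)G_m .
\]
By (T3), the factor in parentheses is a nonzero analytic function unless $m=0$ and $\nn$ has level less than $t$. Therefore $G^*\ne0$, and $\nn$ or $G^*$ involves level $t$.

Suppose that $1\prec\nn$. Then $D\bar g=Dg-DB=\lambda_t\nn[-G^*]$. Thus $D\bar g$ is nonzero, and it also has a normal form in $\A_{t-1}$. By Lemma \ref{lead}(2), two normal forms of one element have monomials of equal degree and proportional leading functions. Since $\lambda_t$ has level less than $t$, neither $\nn$ nor $G^*$ involves level $t$. This is a contradiction.

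Hence $\nn\preceq1$. So $B=1[\,\cdot\,]$, which also holds if $B=0$, and $D\bar g=Dg-DB=\lambda_t[\,\cdot\,]$ in $\A_t$. Either $D\bar g=0$ in $\A_{t-1}$, or the monomial of its normal form in $\A_{t-1}$ is $\preceq\lambda_t$ by Lemma \ref{lead}(2). By \eqref{rescale}, $D\bar g=\lambda_t[\,\cdot\,]$ holds in $\A_{t-1}$.
\end{proof}

\begin{Lemma}\label{adjoin}
Let $g\in\A_s$, and choose one of the two types. After refining the tower and adding at most one variable of that type, we have
\[
g=c_n+\sum_vq_vV_v+B.
\]
Here $c_n\in\mathbb R$, the sum runs over the variables of the chosen type, the $q_v\in\mathbb Q$ do not depend on $n$, and $B=1[\,\cdot\,]$.
\end{Lemma}

\begin{proof}
When we add a variable, its window imposes no condition on it. The sets $S_{n,t}$ then stay the same, up to the numbering of the levels. All earlier expressions remain valid, since they do not involve the new variable.

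Say that we are at \emph{stage $t$} if $g=g_t+\sum_vq_vV_v+B$, with $q_v$ and $B$ as in the statement, $g_t\in\A_t$, and $Dg_t=\lambda_{t+1}[0]$ in case $t<s$. We start at stage $s$ with $g_s=g$. At stage $t$, apply Lemma \ref{lead} to $Dg_t$. There are two cases.

\emph{Case 1: $Dg_t$ has a normal form $\mm[G]$ in $\A_t$ with $\lambda_t\prec\mm$.} If $t<s$, Lemma \ref{lead}(2) gives $\mm\prec\lambda_{t+1}$. Insert a new level immediately after level $t$. Give it the speed $\lambda=\mm$ and a single variable $v$, with $V_v=g_t$ and $\kappa_v=G$. The axioms hold, and we are done.

\emph{Case 2: $Dg_t=\lambda_t[\,\cdot\,]$.} Lemma \ref{split} gives $g_t=\bar g+B'$, and we absorb $B'$ into $B$. If $t=0$, we are done. Otherwise $D\bar g=\lambda_t[H]$ in $\A_{t-1}$. Consider the rational span of the $\kappa_v$, for $v$ of level $t$ and of the chosen type. If $H$ is outside this span, add a variable $v$ to level $t$ with $V_v=\bar g$ and $\kappa_v=H$, and we are done. If $H=\sum_vq_v'\kappa_v$ is in the span, put $g_{t-1}=\bar g-\sum_vq_v'V_v$. After refinement $g_{t-1}\in\A_{t-1}$, and $Dg_{t-1}=\lambda_t[0]$. We have reached stage $t-1$.

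The procedure stops at stage $0$ at the latest.
\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem \ref{limit}]
Along a subsequence, all $\Phi_n$ have the same size and the same activation at each neuron. Start from the tower with $s=0$ whose window $U_0$ is the given interval. We enlarge and refine it so that the output of every neuron equals $g\circ\Gamma_n$ on $S_{n,s}$ for some $g\in\A_s$.

Suppose this holds for all neurons before a given one. Since $1,x\in\A_0$, after refinement the argument of the given neuron equals $g\circ\Gamma_n$ for some $g\in\A_s$. We distinguish the three activations.

\emph{ReLU.} Either $g=0$, or $g$ has a normal form $\mm[G]$. In the second case shrink the windows so that $G$ has constant sign and is bounded away from zero. Then $g\circ\Gamma_n$ has that sign throughout $S_{n,s}$. The output is $g\circ\Gamma_n$ or $0$.

\emph{Exponential.} Apply Lemma \ref{adjoin} to $g\ln2$, with the type exponent. Along the curve the output equals $e^{c_n+q\cdot w}e^B$, which has the form \eqref{expr}.

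\emph{Sine.} Apply Lemma \ref{adjoin} to $g$, with the type angle. Along the curve the output equals $\sin(c_n+q\cdot\theta+B)$. Let $b$ be a common denominator of the $q_v$. Substitute $\theta=b\theta'$ everywhere, divide $V_v$ and $\kappa_v$ by $b$ for each angle $v$, and replace the windows by their preimages. This gives a tower with the same sets $S_{n,t}$, so we may assume that $q$ is an integer vector. Reduce $c_n$ modulo $2\pi$ and pass to a subsequence so that $c_n=1[c]$ for a constant $c$. Then $\sin(c_n+q\cdot\theta+B)$ has the form \eqref{expr}.

After the last neuron we have $\Phi_n=g\circ\Gamma_n$ on $S_{n,s}$, with $g\in\A_s$. Suppose that $g$ has a normal form $\mm[G]$ with $1\prec\mm$. Shrink the windows so that $|G|$ is bounded below. Then $|\Phi_n|\to\infty$ uniformly on $S_{n,s}$. By Lemma \ref{equi} these sets have measure bounded below, which contradicts convergence in measure.

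Thus $g=1[G]$, possibly with $G=0$, and $\Phi_n-G\circ\Gamma_n\to0$ uniformly on $S_{n,s}$. Let $\chi\ge0$ be continuous with compact support in $U_0\times\dots\times U_s$. By Lemma \ref{equi},
\[
\int\chi\,\min\{1,|f(x)-G(x,\theta)|\}\,dx\,d\theta=\lim_n\int_{S_{n,s}}(\chi\circ\Gamma_n)\min\{1,|f-\Phi_n|\}\,dx=0.
\]
By continuity, $f(x)=G(x,\theta)$ on $U_0\times\dots\times U_s$. Fixing $\theta$ shows that $f$ agrees on $U_0$ with the entire function $G(\cdot,\theta)$.

If only the sine is used, start with $U_0=(0,1)$. There are no exponent variables, so Lemma \ref{lead}(1) needs only subsequences. There is no ReLU step either. The windows are thus never shrunk, except within the argument by contradiction above. Hence $f=G(\cdot,\theta)$ on $[0,1]$.
\end{proof}

\begin{Corollary}\label{nosuper}
Let $f(\x)=\mu/(1+x_1)$, which belongs to $\mathcal H^\alpha_\mu([0,1]^d)$ for every $\alpha\in(0,1]$. For every $k\in\mathbb N^+$ there is $\epsilon_k>0$ such that
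\[
\|f-\Phi\|_{L^p}\ge\epsilon_k\qquad(1\le p\le\infty)
\]
for all general ReLU-sine-$2^x$ networks $\Phi$ of size at most $k$. In particular, neither $\{\relu,\sin,2^x\}$ nor $\{\sin\}$ is superexpressive.
\end{Corollary}

\begin{proof}
It suffices to treat $p=1$. If the claim fails, a sequence of such networks converges to $f$ almost everywhere. By Fubini's theorem, we can fix $x_2,\dots,x_d$ so that it converges for almost every $x_1$. Theorem \ref{limit} gives an entire function $G$ with $(1+x)G(x)=\mu$ on an interval, and hence on $\mathbb C$. This is false at $x=-1$.
\end{proof}

\begin{Remark}
The proof does not extend to the superexpressive pair $\{\sin,\arcsin\}$. On a suitable window, $\arcsin(\sin\theta)$ equals $\theta$ modulo $2\pi$, and this has no periodic entire continuation. Periodicity is what allows the splitting into Fourier modes in Lemma \ref{split}.
\end{Remark}

\section{Conclusion}

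ReLU and sine approximate H\"older functions in the uniform norm at depth $6$ and width $\mathcal O(d^2+d\log\frac1\epsilon)$, and width can be traded for depth. The sine alone gives width $11d^2$ and depth $\mathcal O(d\log\frac d\epsilon)$. No choice of weights reaches arbitrary accuracy at bounded size, even with $2^x$ added.

Two problems remain. First, the proof of Theorem \ref{limit} uses subsequences and finite generation of ideals, so it gives no estimate of $\epsilon_k$. We do not know whether $\log\frac1\epsilon$ is the optimal order of the size. Second, we do not know whether the term $d^2$ in Theorem \ref{Linf} is necessary.

\end{document}
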